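# An elementary proof of the convergence of the central path for the Papa Quiroz–Oliveira barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papa Quiroz and Oliveira proposed the barrier $\mathrm{Tr}[(2X-I)(\ln X-\ln(I-X))]$ for linear semidefinite problems with bounds $0\preceq X\preceq I$. Their main theorem says that, if there is a strictly feasible point and the equality constraints are linearly independent, then the primal-dual central path converges to an optimal pair. We give a short elementary proof under the same assumptions. The barrier is the logarithmic one plus a uniform limit of convex polynomials. A determinant identity reduces the question to the polynomial case, and there a dimension count rules out oscillation. Neither curve selection nor o-minimality is used.

**Keywords.** Central path, semidefinite optimization, barrier function, polynomial approximation.

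## 1. Introduction

Without strict complementarity, the convergence of a central path is usually derived from a structure theorem of real geometry. Kojima *et al.* [6] used the triangulation of algebraic sets for linear complementarity problems. For the logarithmic barrier in semidefinite optimization, Halická *et al.* [5] used the curve selection lemma. Graña Drummond and Peterzil [4] treated analytic data by means of the o-minimal monotonicity theorem; see Basu and Mohammad-Nezhad [1] for recent extensions. Other classes of barriers are studied by Cruz Neto *et al.* [3] and by López and Ramírez [7]. Convexity alone does not give convergence, as shown by Bolte and Pauwels [2].

This paper concerns the problem
$$\min\{C\bullet X:\ \mathcal AX=b,\ 0\preceq X\preceq I\}$$
and the barrier
$$B(X)=\mathrm{Tr}[(2X-I)(\ln X-\ln(I-X))]$$
of Papa Quiroz and Oliveira [9]. For $\mu>0$, let $X(\mu)$ minimize $C\bullet X+\mu B(X)$ over the strictly feasible points. Theorem 4.2 of [9] states that, under the two assumptions of Section 2, $X(\mu)$ and its multipliers converge to primal and dual optimal solutions as $\mu\downarrow0$.

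The proof in [9] adapts [5], using Łojasiewicz's curve selection lemma for semi-analytic sets. The logarithms in the equations of the path are singular on the boundary, however, and the analytic arc used in that proof need not exist. The argument can be repaired in the manner of [4]: the path is definable in the real exponential field, this field is o-minimal by Wilkie's theorem [11], and bounded definable curves have limits. That repair is quick to state, but it passes the whole difficulty to a deep result of model theory.

The proof given here needs only calculus and linear algebra. We write $B=F+H$, where $F$ is the logarithmic barrier and $H$ is continuous up to the boundary. A uniformly small change of $H$ moves the primal matrix and the dual slacks by a factor close to $1$, *uniformly in $\mu$*. We may therefore replace $H$ by a polynomial, and even add a generic linear term. After this, a count of monomials gives a polynomial equation between $\mu$ and the quantity under study, and the equation forces a limit. The idea of drawing convergence from algebraic structure comes from [5, 6]. Our contribution is the approximation step, which reaches a non-algebraic barrier and also makes the structure theorems unnecessary.

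Sections 1.1 and 1.2 contain the notation and the counting lemma. Section 2 recalls the problem and the assumptions. Section 3, which is not needed for the proof, gives an example with no analytic arc. Section 4 proves the theorem, and Section 5 contains some final remarks.

### 1.1. Preliminaries and notation

The space $\mathcal S^n$ of real symmetric matrices of order $n$ carries the inner product $X\bullet Y=\mathrm{Tr}(XY)$. We write $X\preceq Y$ (respectively $X\prec Y$) when $Y-X$ is positive semidefinite (respectively definite).

We use the following textbook facts. If $g$ is continuous and convex on an interval, then $\mathrm{Tr}\,g(X)$ is continuous and convex on the matrices with spectrum in that interval. Its gradient is $g'(X)$ when $g$ is smooth near the spectrum of $X$. On positive definite matrices, $-\ln\det$ is strictly convex and inversion reverses the order $\preceq$.

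### 1.2. A basic fact on rational functions

The only algebra we need is the following classical lemma, given with its usual proof.

**Lemma 1.1.** *If $r_0,\dots,r_N$ are real rational functions of $N$ variables, then $P(r_0,\dots,r_N)=0$ identically for some nonzero real polynomial $P$.*

*Proof.* Write $r_i=p_i/p$, where $p$ and the $p_i$ are polynomials of degree at most $e$. The $(k+1)^{N+1}$ products
$$p^{(N+1)k}\,r_0^{a_0}\cdots r_N^{a_N},\qquad 0\le a_i\le k,$$
are polynomials in $N$ variables of degree at most $e(N+1)k$. They lie in a space of dimension $O(k^N)$, so they are linearly dependent for large $k$. Dividing a dependence relation by $p^{(N+1)k}$ gives $P$. □

## 2. The problem and the assumptions

Let $C,A_1,\dots,A_m\in\mathcal S^n$ and $b\in\mathbb R^m$. Put $\mathcal AX=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*y=\sum_i y_iA_i$. The primal problem is
$$\min\{C\bullet X:\ X\in\mathcal P\},\qquad \mathcal P=\{X\in\mathcal S^n:\ \mathcal AX=b,\ 0\preceq X\preceq I\},\tag{2.1}$$
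and its dual is
$$\max\{b^Ty-W\bullet I:\ \mathcal A^*y+S-W=C,\ S\succeq0,\ W\succeq0\}.\tag{2.2}$$
The set $\mathcal P$ is compact and convex. Throughout, we make the assumptions of [9] and no others.

**Assumptions.**

1. $\mathcal P^0=\{X\in\mathcal P:\ 0\prec X\prec I\}$ contains a point $X^0$.
2. $A_1,\dots,A_m$ are linearly independent.

For feasible points of (2.1) and (2.2),
$$C\bullet X-(b^Ty-W\bullet I)=X\bullet S+(I-X)\bullet W\ge0.\tag{2.3}$$
Hence a feasible pair for which this gap vanishes is optimal.

## 3. An example

The proof of [9, Th. 4.2] uses a parametrization $t\mapsto(X(\mu(t)),\mu(t))$ of the end of the path that is analytic on $[0,\epsilon)$, with $\mu(0)=0$ and $\mu(t)>0$ for $t>0$. Here is a problem that has none.

Take $n=2$, $C=I$ and the single constraint $X_{12}=0$. Both assumptions hold. The penalized problem splits into two identical scalar problems, so $X(\mu)=x(\mu)I$, where
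$$2\ln x=\frac1x-\frac1\mu-\frac1{1-x}+2\ln(1-x).\tag{3.1}$$
This equation forces $x(\mu)\to0$ as $\mu\downarrow0$. Suppose that $\mu(t)$ and $x(\mu(t))$ were analytic at $t=0$. The right side of (3.1) would then be meromorphic at $t=0$, while the left side would be $2k\ln t+O(1)$ for some integer $k\ge1$. This is impossible, since a meromorphic function cannot be both unbounded and $o(1/t)$ as $t\downarrow0$.

## 4. The barrier and the central path

We first split the barrier and bound the path. We then compare the path with those of nearby barriers, and finally pass to the limit.

### 4.1. Splitting the barrier

For $0<x<1$ we have
$$(2x-1)(\ln x-\ln(1-x))=-\ln x-\ln(1-x)+h(x),$$
where
$$h(x)=2x\ln x+2(1-x)\ln(1-x)=-2\ln2+\sum_{k\ge1}\frac{(2x-1)^{2k}}{k(2k-1)}.$$
The two expressions for $h$ agree to first order at $x=1/2$, and both have second derivative $2/(x(1-x))$. Thus $B=F+H$ with
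$$F(X)=-\ln\det X-\ln\det(I-X),\qquad H(X)=\mathrm{Tr}\,h(X).$$
The series has convex terms and converges uniformly on $[0,1]$. Therefore *$H$ extends to $\mathcal P$ as a uniform limit of convex polynomials in the entries of $X$.*

### 4.2. Definition of the central path

For any continuous convex function $G$ on $\mathcal P$, set
$$f_G(X,\mu)=\frac{C\bullet X}{\mu}+F(X)+G(X),\qquad X\in\mathcal P^0,\ \mu>0.$$
The function
$$e^{-f_G(X,\mu)}=\det X\,\det(I-X)\,e^{-C\bullet X/\mu-G(X)}$$
extends continuously to $\mathcal P\times(0,\infty)$, and it is positive exactly when $X\in\mathcal P^0$. By compactness of $\mathcal P$ and strict convexity of $F$, the function $f_G(\cdot,\mu)$ has a unique minimizer $X_G(\mu)\in\mathcal P^0$.

The map $X_G$ is continuous on $(0,\infty)$. Indeed, if $\mu_j\to\mu>0$, every cluster point of $X_G(\mu_j)$ maximizes $e^{-f_G(\cdot,\mu)}$ on $\mathcal P$ and so equals $X_G(\mu)$.

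Since $\mu f_H=C\bullet X+\mu B(X)$, the primal central path is $X(\mu)=X_H(\mu)$. Its first order conditions are
$$\mathcal A^*y+S-W=C+\mu\nabla H(X),\qquad S=\mu X^{-1},\qquad W=\mu(I-X)^{-1},\tag{4.1}$$
where $\nabla H(X)=2[\ln X-\ln(I-X)]$. By Assumption 2 they determine $y$ uniquely. The resulting curve $(X(\mu),y(\mu),S(\mu),W(\mu))$ is the primal-dual central path of [9, (4.5)].

To treat $X$, $S$ and $W$ together, we put
$$M(X,\mu)=\mathrm{diag}\big(X,\ \mu X^{-1},\ \mu(I-X)^{-1}\big)\succ0,\qquad M_G(\mu)=M(X_G(\mu),\mu).$$
In particular $M_H(\mu)=\mathrm{diag}(X(\mu),S(\mu),W(\mu))$.

### 4.3. Boundedness of the central path

The next lemma corresponds to Proposition 4.3 and Corollary 4.1 of [9]. Both parts follow from the standard device of testing the optimality conditions against a strictly feasible point.

**Lemma 4.1.** *$M_H(\mu)$ is bounded for $0<\mu\le1$, and $\mu\nabla H(X(\mu))\to0$ as $\mu\downarrow0$.*

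*Proof.* Take the inner product of the first equation of (4.1) with $X^0-X\in\ker\mathcal A$. Using $S\bullet X=W\bullet(I-X)=n\mu$ and then the convexity of $H$, we get
$$\begin{aligned}S\bullet X^0+W\bullet(I-X^0)&=2n\mu+(C+\mu\nabla H(X))\bullet(X^0-X)\\&\le2n\mu+C\bullet(X^0-X)+\mu\,(H(X^0)-H(X)).\end{aligned}$$
The last expression is bounded for $X\in\mathcal P$ and $0<\mu\le1$. As $X^0$, $I-X^0$, $S$ and $W$ are positive definite, there is a constant $K$ with $S\preceq KI$ and $W\preceq KI$. This proves the first claim.

It also places the eigenvalues of $X$ and $I-X$ in $[\mu/K,1]$. Hence the eigenvalues of $\mu\nabla H(X)$ have absolute value at most $2\mu\ln(K/\mu)$, which tends to $0$. □

### 4.4. Approximation of the central path

For $\rho>0$ define
$$\delta(\rho)=\ln\frac{1+\rho}{2\sqrt\rho}=\ln\cosh\Big(\frac{\ln\rho}{2}\Big)\ge0.$$
If $\kappa>1$, then $\delta(\kappa)>0$, and $\delta(\rho)\le\delta(\kappa)$ holds exactly when $\kappa^{-1}\le\rho\le\kappa$.

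The next lemma is a form of a principle familiar from Nesterov and Nemirovskii [8]: near-minimizers of a logarithmic barrier problem are close to the minimizer in the local metric. The midpoint gap of $-\ln\det$ used in its proof is known as the S-divergence, see Sra [10].

**Lemma 4.2.** *Let $\kappa>1$, and let $G$ be continuous and convex on $\mathcal P$, with $|G-H|\le\delta(\kappa)$ on $\mathcal P$. Then*
$$\kappa^{-1}M_H(\mu)\preceq M_G(\mu)\preceq\kappa M_H(\mu)\qquad\text{for all }\mu>0.$$

*Proof.* Fix $\mu$ and omit it from the notation. Let $X=X_H$, $Y=X_G$ and $Z=(X+Y)/2$. By minimality of $Y$ and of $X$,
$$f_H(Y)\le f_G(Y)+\delta(\kappa)\le f_G(X)+\delta(\kappa)\le f_H(X)+2\delta(\kappa),\qquad f_H(X)\le f_H(Z).$$
These inequalities and the convexity of $f_H-F$ give
$$\delta(\kappa)\ \ge\ \frac{f_H(X)+f_H(Y)}2-f_H(Z)\ \ge\ \frac{F(X)+F(Y)}2-F(Z)\ =\ \sum_{i=1}^{2n}\delta(\rho_i).$$
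Here the $\rho_i$ are the eigenvalues of $R=U^{-1/2}VU^{-1/2}$ for the two pairs $(U,V)=(X,Y)$ and $(U,V)=(I-X,I-Y)$. The last equality comes from
$$\frac{\det\frac{U+V}2}{\sqrt{\det U\det V}}=\frac{\det\frac{I+R}2}{\sqrt{\det R}}.$$
Every term of the sum is nonnegative, so every $\rho_i$ lies in $[\kappa^{-1},\kappa]$. Thus $\kappa^{-1}U\preceq V\preceq\kappa U$ for both pairs. Inverting gives $\kappa^{-1}U^{-1}\preceq V^{-1}\preceq\kappa U^{-1}$, and the claim follows block by block. □

**Lemma 4.3.** *Let $v\in\mathbb R^{3n}$ and $\epsilon>0$. There is a convex polynomial $G$, with $|G-H|\le\epsilon$ on $\mathcal P$, such that $v^TM_G(\mu)v$ has a limit in $[0,\infty]$ as $\mu\downarrow0$.*

*Proof.* By Section 4.1 there is a convex polynomial $G_0$ with $|G_0-H|\le\epsilon/2$ on $\mathcal P$. Choose affine coordinates $x\in\mathbb R^d$ on $\{X:\mathcal AX=b\}$. In these coordinates $\mathcal P^0$ is open.

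The $d$ components of $\nabla_xf_{G_0}$, together with $\mu$ and $v^TMv$, are $d+2$ rational functions of the $d+1$ variables $(x,\mu)$, with no poles on $\mathcal P^0\times(0,\infty)$. Lemma 1.1 gives a polynomial $P\ne0$ such that
$$P\big(\nabla_xf_{G_0}(x,\mu),\ \mu,\ v^TM(x,\mu)v\big)=0\qquad\text{on }\mathcal P^0\times(0,\infty).\tag{4.2}$$

Regard $P(u,\mu,s)$ as a polynomial in $(\mu,s)$. One of its coefficients is a nonzero polynomial in $u\in\mathbb R^d$, which cannot vanish on a whole neighborhood of $0$. So we can fix $u$ such that $|u^Tx|\le\epsilon/2$ on $\mathcal P$ and
$$Q(\mu,s):=P(u,\mu,s)$$
is not the zero polynomial.

Let $G=G_0-u^Tx$ and $q(\mu)=v^TM_G(\mu)v$. Then $G$ is a convex polynomial within $\epsilon$ of $H$, and $q$ is continuous and nonnegative. At the minimizer $X_G(\mu)$ we have $\nabla_xf_{G_0}=u$, so (4.2) becomes
$$Q(\mu,q(\mu))=0\qquad\text{for all }\mu>0.$$

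Suppose that $\liminf_{\mu\downarrow0}q<\limsup_{\mu\downarrow0}q$. By the intermediate value theorem, $q$ takes each value $s$ strictly between these two limits at infinitely many $\mu$. The polynomial $Q(\cdot,s)$ therefore vanishes identically for every $s$ in an open interval. This forces $Q=0$, a contradiction. □

### 4.5. Convergence of the primal-dual central path

**Theorem 4.1** ([9, Th. 4.2]). *Under Assumptions 1 and 2, the path $(X(\mu),y(\mu),S(\mu),W(\mu))$ converges as $\mu\downarrow0$ to a point $(X^*,y^*,S^*,W^*)$, where $X^*$ is optimal for (2.1) and $(y^*,S^*,W^*)$ is optimal for (2.2).*

*Proof.* Fix $v\in\mathbb R^{3n}$ and $\kappa>1$, and take $G$ from Lemma 4.3 with $\epsilon=\delta(\kappa)$. By Lemma 4.2,
$$\limsup_{\mu\downarrow0}v^TM_H(\mu)v\ \le\ \kappa\lim_{\mu\downarrow0}v^TM_G(\mu)v\ \le\ \kappa^2\liminf_{\mu\downarrow0}v^TM_H(\mu)v.$$
The upper and lower limits are finite by Lemma 4.1, and they do not depend on $\kappa$. Letting $\kappa\downarrow1$ shows that $v^TM_H(\mu)v$ converges. Since $v$ is arbitrary, polarization shows that $M_H(\mu)$ converges. That is,
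$$(X(\mu),S(\mu),W(\mu))\to(X^*,S^*,W^*),\qquad X^*\in\mathcal P,\quad S^*\succeq0,\quad W^*\succeq0.$$

By (4.1) and Lemma 4.1, $\mathcal A^*y(\mu)\to C-S^*+W^*$. As $\mathcal A^*$ is injective, $y(\mu)$ converges to some $y^*$, and $(y^*,S^*,W^*)$ is feasible for (2.2). Finally, $X\bullet S+(I-X)\bullet W=2n\mu$ along the path. So the gap (2.3) vanishes at the limit, which is therefore an optimal pair. □

## 5. Concluding remarks

The proof uses neither strict complementarity nor the analyticity of the path. With $H=0$ it also proves convergence for the classical barrier $F$ on problem (2.1), under the same two assumptions. The convergence of the proximal point method in [9, Th. 5.1] is deduced there from the convergence of the path, so it too can be obtained without semi-analytic geometry.

The term $F$ is what makes Lemma 4.2 uniform in $\mu$, and it cannot simply be dropped: [2] constructs a Legendre function, continuous on a closed square, whose central path does not converge. Like the argument of [9], ours does not identify which optimal pair is the limit.
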